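\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\title{Escape Time Analysis of Stochastic Gradient Algorithm with Anticorrelated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study escape probabilities of a stochastic gradient algorithm driven by state dependent Gaussian noise whose limit covariance may vanish. Using one perturbation for each time scale, we obtain finite sample upper and lower bounds on the escape exponent that agree up to constants. Noise whose partial sums have bounded variance gives speed $n^2$ if the noise vector fields commute, but can give any speed $n^\beta$ with $3/2<\beta\le2$ if they do not. For finitely dependent noise we also find the exact rate at speed $n^2$.
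\end{abstract}

\section{Introduction}
This paper concerns the probability that a stochastic gradient algorithm leaves a neighborhood of the minimizer when successive gradient errors tend to cancel. In machine learning such errors are introduced on purpose, to favor flat minima \cite{O22} or to protect privacy \cite{C24,K23}.

Yin and Krishnamurthy \cite[Section 5]{YK} consider gradient observations $\nabla C(\theta)+f(\theta)X_k$, where $\{X_k\}$ is a stationary Gaussian sequence. They bound the probability of an escape after time $n$ by $e^{-h_0n}$. The noise enters their exponent only through the limit covariance
$$\overline R=\sum_{j=-\infty}^\infty \E X_jX_0'.$$
For anticorrelated noise such as $X_k=Y_{k+1}-Y_k$ with $\{Y_k\}$ i.i.d., this matrix is zero and their action functional degenerates. We ask what replaces $e^{-h_0n}$.

A first guess is that the algorithm inherits the large deviations speed of the sample mean of the noise. We show that this is correct when the columns of $f$ commute as vector fields. Otherwise there is a second way to escape. The accumulated noise stays small but runs many times around a circle, and each turn moves the iterate along a Lie bracket. We identify the cost of this route in terms of the spectrum, and prove that no third route is cheaper by more than a constant factor. The effect is present already for the scalar loss $\frac12(1+X^{(2)})\theta^2+X^{(1)}\theta$.

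Let $\theta^*\in\R^p$ minimize $C$, and let $f:\R^p\to\R^{p\times d}$ have columns $f_1,\dots,f_d$. Consider
\begin{equation}\label{alg}
\theta_{k+1}=\theta_k-\frac1k\big[\nabla C(\theta_k)+f(\theta_k)X_k\big],\qquad k\ge n,\qquad \theta_n=\theta^*.
\end{equation}
Fix $T>0$ and put $N=\lfloor e^Tn\rfloor$, which corresponds to time $T$ for the interpolated process in \cite{YK}. The escape probability is
$$P_n(\delta)=\PP\Big(\max_{n\le k\le N}|\theta_k-\theta^*|>\delta\Big).$$

\section{Assumptions}
The following conditions are used. The last one is needed only for lower bounds on $P_n(\delta)$.

\begin{description}
\item[(A1)] $C$ is convex and twice continuously differentiable, and $\nabla C(\theta^*)=0$.
\item[(A2)] $f$ is continuously differentiable.
\item[(A3)] $\{X_k\}$ is a centered stationary Gaussian sequence in $\R^d$, not identically zero, with a bounded spectral density matrix $S$. Thus $\E X_jX_0'=\frac1{2\pi}\int_{-\pi}^\pi e^{ij\omega}S(\omega)\,d\omega$. We write $s=\operatorname{tr}S$ and $\mu(d\omega)=s(\omega)\,d\omega/2\pi$.
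\item[(A4)] $S(\omega)\ge \kappa\,s(\omega)I$ for some $\kappa>0$ and almost all $\omega$.
\end{description}

\begin{rem}\label{rem:cond}
Some comments on these conditions are in order.
\begin{itemize}
\item[(a)] Condition (A3) holds whenever the covariances are absolutely summable, and then $\overline R=S(0)$. No mixing rate and no regularity of $S$ are required.
\item[(b)] Condition (A4) holds if $d=1$, or if the coordinates of $X$ are independent copies of one sequence.
\item[(c)] The escape event depends only on the coefficients in the closed ball of radius $\delta$ about $\theta^*$. In particular, it is unchanged by projecting the iterates on a set containing a larger ball.
\end{itemize}
\end{rem}

In the proofs we take $\theta^*=0$. By Remark \ref{rem:cond}(c), we may cut off $f$ so that it is bounded with bounded derivatives. We also replace $\nabla C$ by its composition $b$ with the projection on a large ball about $0$. Then $b$ is bounded and Lipschitz, $b(0)=0$, and $\theta'b(\theta)\ge0$. Let $L$ be a Lipschitz constant of $f$.

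The letters $c$ and $K$ denote positive constants that may depend on $C$, $f$, $S$ and $T$, but not on $n$ or $\delta$. The symbol $\asymp$ means that the ratio of the two sides is bounded above and away from zero.

\section{Main result}
We use two standard facts, Gaussian concentration and the Cameron--Martin inequality for symmetric sets; see \cite{L12}.

\begin{prop}\label{gauss}
Let $\xi$ be a finite dimensional centered Gaussian vector, and put $\|z\|_H=\sup\{\alpha'z:\Var(\alpha'\xi)\le1\}$.
\begin{itemize}
\item[(i)] If $F$ is a seminorm with $F(z)\le\sigma\|z\|_H$, then $\PP(F(\xi)>\E F(\xi)+t)\le e^{-t^2/2\sigma^2}$ for $t>0$.
\item[(ii)] If $\mathcal G$ is a symmetric Borel set, then $\PP(\xi\in z+\mathcal G)\ge e^{-\|z\|_H^2/2}\,\PP(\xi\in\mathcal G)$.
\end{itemize}
\end{prop}

The result is expressed through three quantities.
\begin{enumerate}
\item The \emph{variance scale} is
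$$v_n=\int\frac{\mu(d\omega)}{(|\omega|+1/n)^2}.$$
Let $D_l(\omega)=\sum_{k=0}^{l-1}e^{ik\omega}$, so that $|D_l|^2=\sin^2(l\omega/2)/\sin^2(\omega/2)$. For $n'\asymp n$, both the maximum and the average of $|D_l(\omega)|^2$ over $1\le l\le n'$ are of order $(|\omega|+1/n)^{-2}$. Hence
\begin{equation}\label{vn}
v_n\asymp\max_{l\le n'}\int|D_l|^2d\mu=\max_{l\le n'}\E|X_1+\dots+X_l|^2 .
\end{equation}
\item The \emph{area scale} is
$$a_n=\sup_{0\le\omega\le\pi}\frac{n\,\mu([\omega,\omega+1/n])}{\omega+1/n}.$$
The numerator is at most $K$, and is also at most $4nv_n(\omega+1/n)^2$. Taking the geometric mean gives the second of the bounds
\begin{equation}\label{av}
c\le v_n\le Kn,\qquad a_n\le K\sqrt{nv_n}.
\end{equation}
\item The \emph{escape exponent} is
$$Q_n(\delta)=n^2\min\Big\{\frac{\delta^2}{v_n},\ \frac{\delta}{a_n}\Big\}.$$
\end{enumerate}
Write $[f_i,f_j]=(Df_j)f_i-(Df_i)f_j$ for the Lie bracket.

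\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. There are positive constants $c,K,K_1,\delta_0,n_0$ such that the following hold for all $n\ge n_0$ and $K_1n^{-1/2}\log n\le\delta\le\delta_0$.
\begin{itemize}
\item[(a)] $P_n(\delta)\le2e^{-cQ_n(\delta)}$.
\item[(b)] If {\rm(A4)} holds and $[f_i,f_j](\theta^*)\ne0$ for some $i,j$, then $P_n(\delta)\ge\frac12e^{-KQ_n(\delta)}$.
\item[(c)] If {\rm(A4)} holds, $f(\theta^*)\ne0$, and all the brackets vanish near $\theta^*$, then
$$\tfrac12e^{-Kn^2\delta^2/v_n}\le P_n(\delta)\le2e^{-cn^2\delta^2/v_n}.$$
\end{itemize}
\end{theorem}

If the brackets vanish at $\theta^*$ but not on a neighborhood, we claim only (a). If the covariances are summable and $\overline R\neq0$, then $Q_n(\delta)\asymp n\delta^2$, which is the speed in \cite{YK}. The next corollary describes the degenerate case.

\begin{corollary}\label{speeds}
Assume {\rm(A1)--(A4)}, fix a sufficiently small $\delta$, and let $n\to\infty$.
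\begin{itemize}
\item[(i)] Suppose $s(\omega)\asymp|\omega|^\gamma$ with $\gamma>0$. In both cases (b) and (c),
$$-\log P_n(\delta)\asymp\begin{cases}n^{1+\gamma},&\gamma<1,\\ n^2/\log n,&\gamma=1,\\ n^2,&\gamma>1.\end{cases}$$
\item[(ii)] Suppose $\sup_l\E|X_1+\dots+X_l|^2<\infty$. Then $-\log P_n(\delta)\ge c\,\delta n^{3/2}$ for large $n$. In case (c), $-\log P_n(\delta)\asymp n^2$.
\item[(iii)] For each $\beta\in(3/2,2)$ there is a noise as in (ii), with independent coordinates and absolutely summable covariances, such that $-\log P_n(\delta)\asymp n^\beta$ for every $f$ in case (b).
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $v_n$ has order $n^{1-\gamma}$, $\log n$ or $1$ respectively, and $a_n\asymp\max\{n^{1-\gamma},1\}\le Kv_n$. Part (ii) follows from \eqref{vn} and \eqref{av}.

For (iii), put $\varepsilon=2\beta-3\in(0,1)$ and give each coordinate the spectral density
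$$\sum_{j\ge1}2^{-\varepsilon j}\Big(1-4^j\big||\omega|-2^{-j}\big|\Big)_+ .$$
A triangular function centered at $0$ has nonnegative Fourier coefficients that add up to its height. Translation does not change their moduli, so the covariances are absolutely summable. The $j$th term has mass of order $2^{-\varepsilon j}4^{-j}$, so $v_n\le K\sum_j2^{-\varepsilon j}<\infty$.

In the definition of $a_n$, frequencies $\omega<1/n$ contribute at most $Kv_n$. For $\omega\ge1/n$ the interval meets a bounded number of triangles, all with $2^{-j}\asymp\omega$. It contributes at most $K2^{(1-\varepsilon)j}\min\{1,n4^{-j}\}\le Kn^{(1-\varepsilon)/2}$, and this order is attained when $4^j\asymp n$. Thus $n^2/a_n\asymp n^\beta$.
\end{proof}

Large deviations for averaging and stochastic approximation go back to \cite{F78,DK89}; see also \cite[Chapter 6]{KY03} and the more recent \cite{BJK,HLNW}. For step size $1/n$ these results have speed $n$. When $\overline R=0$, a result at that speed can say only that the decay is superexponential. Recent finite sample bounds treat Markov noise \cite{AMZ} and long range dependence \cite{CYOB}. In continuous time, small noise large deviations are known for equations driven by fractional Brownian motion with Hurst index above $1/4$ \cite{MS06}, which corresponds to $\gamma<1/2$ in Corollary \ref{speeds}(i). To our knowledge, the scale $a_n$, the two sided bounds for arbitrary bounded spectra, and the exponent $3/2$ are new.

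The proof draws on three known ideas. The perturbation below is a discrete paraproduct in the sense of Bony \cite{B81}; see \cite{GIP} for paraproducts in differential equations and \cite{FS22} for Besov driving signals. We need an endpoint estimate, for a discrete analog of $H^{1/2}\cap B^0_{\infty,1}$, and prove it directly. The generation of brackets by oscillating inputs is classical in control theory \cite{SL91}. The commuting case uses the transformation of Doss \cite{D77} and Sussmann \cite{S78}.

\section{Proof of Theorem \ref{main}}
Write $\Delta h_k=h_{k+1}-h_k$, $x_k=-X_k/n$ and $w_k=n/k$. Then
\begin{equation}\label{U}
\theta_t=\theta_n-\sum_{k=n}^{t-1}\frac{b(\theta_k)}k+U_t,\qquad U_t=\sum_{k=n}^{t-1}w_kf(\theta_k)x_k .
\end{equation}
We may take $\delta_0\le1$. By Gronwall's inequality, an escape forces $\max_t|U_t|\ge c\delta$.

\medskip\noindent{\bf One Perturbation for Each Time Scale.}
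Let $J$ be the integer with $n\le2^J<2n$. A \emph{decomposition} of $(x_k)_{n\le k<N}$ is a family of sequences $(h^j_k)_{n\le k\le N}$, $0\le j\le J$, with $x_k=\sum_j\Delta h^j_k$. Put
$$H^j_k=|h^j_k|+|h^j_{k+1}|+2^j|\Delta h^j_k|,\qquad \cA_j=\max_kH^j_k,\qquad \cE_j^2=2^{-j}\sum_k(H^j_k)^2 .$$
We measure the decomposition by the seminorms $\cA=\sum_j\cA_j$ and $\cE=(\sum_j\cE_j^2)^{1/2}$. The definitions give
\begin{equation}\label{easy}
\max_t\Big|\sum_{k=n}^{t-1}x_k\Big|\le2\cA,\qquad \|x\|_2\le\sum_j2^{-j/2}\cE_j\le K\cE ,
\end{equation}
where $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are sequence norms. For a sequence $u$ on $[n,N]$, let $\TV(u)=\sum_k|\Delta u_k|$ and
$$[u]_j^2=2^{-j}\max_{1\le l\le2^j}\sum_{k=n+l}^N|u_k-u_{k-l}|^2,\qquad [u]^2=\sum_{j=0}^J[u]_j^2 .$$
The argument rests on two properties, the first of which is deterministic.

\begin{itemize}
\item \emph{Property 1.} There is $c_0>0$ such that, for any $\theta_n$ and any $x$ having a decomposition with $\cA\le c_0$, we can write $U=\Pi+\rho$ with
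$$\|\Pi\|_\infty\le K\cA,\qquad[\Pi]\le K\cE,\qquad|\rho_n|+\TV(\rho)\le K(\cA+\cE^2).$$

\item \emph{Property 2.} For $\varphi\in L^2(\mu;\mathbb C^d)$ with norm $\|\varphi\|$, the sequence $x^\varphi_k=\Re\int e^{ik\omega}\varphi\,d\mu$ has a decomposition with
\begin{equation}\label{cm}
\cA\le K\sqrt{v_n}\,\|\varphi\|,\qquad\cE\le K\sqrt{a_n}\,\|\varphi\|.
\end{equation}
The random sequence $x=-X/n$ has a decomposition with $\E\cA+\E\cE\le Kn^{-1/2}\log n$ and
\begin{equation}\label{conc}
\PP(\cA>\E\cA+t)\le e^{-cn^2t^2/v_n},\qquad\PP(\cE>\E\cE+t)\le e^{-cn^2t^2/a_n}.
\end{equation}
\end{itemize}

Granting these, part (a) is immediate. By Property 1, an escape forces $\cA\ge c\delta$ or $\cE\ge c\sqrt\delta$. If $K_1$ is large, the means are at most half of these levels, and \eqref{conc} gives (a).

To prove Property 1, take a matrix sequence $g$ on $[n,N]$, set $g_k=0$ for $k<n$, and define
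\begin{equation}\label{para}
g^j_k=2^{-j}\sum_{l=0}^{2^j-1}g_{k-l},\qquad\Pi_t=\sum_{j=0}^Jg^j_th^j_t,\qquad\rho_t=\sum_{k=n}^{t-1}g_kx_k-\Pi_t .
\end{equation}

\begin{lemma}\label{parts}
We have $\|\Pi\|_\infty\le\|g\|_\infty\cA$ and $[\Pi]\le K\|g\|_\infty\cE$. If $u$ and $r$ are sequences such that $|g_k-g_l|\le|u_k-u_l|+|r_k-r_l|$ for all $k,l\in[n,N]$, then
$$|\rho_n|+\TV(\rho)\le K\big\{[u]\,\cE+(\|g\|_\infty+\TV(r))\,\cA\big\}.$$
A bound of the same form therefore holds for $\max_t|\sum_{k=n}^{t-1}g_kx_k|$.
\end{lemma}

\begin{proof}
The bound on $\|\Pi\|_\infty$ is clear, and it also bounds $\rho_n=-\Pi_n$. We have
\begin{equation}\label{leib}
\Delta(g^jh^j)_k=g^j_k\,\Delta h^j_k+2^{-j}(g_{k+1}-g_{k+1-2^j})\,h^j_{k+1}.
\end{equation}
Thus $\|g^ih^i\|_2\le K\|g\|_\infty2^{i/2}\cE_i$ and $\|\Delta(g^ih^i)\|_2\le K\|g\|_\infty2^{-i/2}\cE_i$. Every sequence $z$ satisfies $[z]_j\le2^{-j/2}\min\{2\|z\|_2,2^j\|\Delta z\|_2\}$. Hence
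$$[\Pi]_j\le K\|g\|_\infty\sum_i2^{-|i-j|/2}\cE_i ,$$
and Young's convolution inequality bounds $[\Pi]$.

Again by \eqref{leib},
$$|\Delta\rho_k|\le\sum_j2^{-j}H^j_k\Big(2^{-j}\sum_{l=0}^{2^j-1}|g_k-g_{k-l}|+|g_{k+1}-g_{k+1-2^j}|\Big).$$
Fix $j$ and a lag $l\le2^j$, and sum over $k$ the product of $2^{-j}H^j_k$ with the increment of $g$ at that lag. At most $2^j$ increments involve an index below $n$, and they contribute at most $\|g\|_\infty\cA_j$. For the others use the hypothesis. The increments of $r$ add up to at most $l\,\TV(r)$, so they contribute at most $\TV(r)\cA_j$. By the Cauchy--Schwarz inequality, those of $u$ contribute at most $[u]_j\cE_j$. Now average over $l$ and sum over $j$.
\end{proof}

\noindent\emph{Proof of Property 1.}
Use \eqref{para} with $g_k=w_kf(\theta_k)$, so that $U=\Pi+\rho$. Lemma \ref{parts} gives the bounds on $\Pi$. By \eqref{U},
$$|g_k-g_l|\le L|\Pi_k-\Pi_l|+L|\rho_k-\rho_l|+K|k-l|/n .$$
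The lemma thus applies with $u=L\Pi$ and $r_k=L\sum_{i=n}^{k-1}|\Delta\rho_i|+Kk/n$. It yields
$$|\rho_n|+\TV(\rho)\le K\big(\cE^2+\cA+\cA\,\TV(\rho)\big).$$
For small $c_0$ the last term is absorbed by the left side. \qed

\medskip\noindent\emph{Proof of Property 2.}
Let $\Omega_j=\{\pi2^{-j-1}<|\omega|\le\pi2^{-j}\}$ for $j<J$, let $\Omega_J=\{|\omega|\le\pi2^{-J}\}$, and put $\mu_j=\mu(\Omega_j)$. A sequence $\Re\int e^{ik\omega}\nu(d\omega)$ has the decomposition
\begin{equation}\label{bands}
h^j_k=\Re\int_{\Omega_j}\frac{e^{ik\omega}}{e^{i\omega}-1}\,\nu(d\omega)\quad(j<J),\qquad h^J_k=\Re\int_{\Omega_J}\frac{e^{ik\omega}-e^{in\omega}}{e^{i\omega}-1}\,\nu(d\omega).
\end{equation}
The $m$th difference in $k$ of the $j$th integrand is bounded by $K2^{j(1-m)}$ for $m=0,1,2$.

Take $\nu=\varphi\,d\mu$ and put $\varphi_j=\varphi1_{\Omega_j}$. Then $\cA_j\le K2^j\mu_j^{1/2}\|\varphi_j\|$. Since $\sum_j4^j\mu_j\le Kv_n$, the first bound in \eqref{cm} follows.

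For the second, the definition of $a_n$ and the symmetry of $\mu$ give
\begin{equation}\label{arc}
n\,\mu(I\cap\Omega_j)\le Ka_n2^{-j}\quad\text{for every arc $I$ of length $1/n$.}
\end{equation}
The Fej\'er kernel $F(\omega)=\sum_k(1-|k|/2N)_+e^{ik\omega}$ satisfies $0\le F(\omega)\le Kn/(1+n^2\omega^2)$ on $[-\pi,\pi]$. So \eqref{arc} gives $\int_{\Omega_j}F(\omega-\omega')\mu(d\omega')\le Ka_n2^{-j}$ for all $\omega$. For $\psi$ supported on $\Omega_j$, it follows that
$$\sum_{k=n}^N\Big|\int e^{ik\omega}\psi\,d\mu\Big|^2\le2\iint F(\omega-\omega')|\psi(\omega)||\psi(\omega')|\,d\mu\,d\mu\le Ka_n2^{-j}\|\psi\|^2 .$$
Taking $\psi=\varphi_j/(e^{i\omega}-1)$ and $\psi=2^j\varphi_j$ gives $\cE_j^2\le Ka_n\|\varphi_j\|^2$ for $j<J$. For $j=J$ we have $\cE_J^2\le K\cA_J^2\le Kn^2\mu_J\|\varphi_J\|^2$, and $n^2\mu_J\le Ka_n$ by \eqref{arc}. Summing over $j$ proves \eqref{cm}.

For the random sequence, write $X_k=\int e^{ik\omega}Z(d\omega)$ and use \eqref{bands} with $\nu=-Z/n$. Then $h=(h^j_k)$ is a Gaussian vector. Since $\mu_j\le K2^{-j}$, we have $\E|\Delta^mh^j_k|^2\le K2^{j(1-2m)}/n^2$ for $m=0,1,2$. Hence $\E\cE_j^2\le K/n$. On an interval of length at least $c2^j$, every sequence satisfies
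$$\|z\|_\infty^2\le K\big(2^{-j}\|z\|_2^2+2^j\|\Delta z\|_2^2\big).$$
Applying this to $h^j$ and $2^j\Delta h^j$ gives $\E\cA_j^2\le K/n$. Summing over $j$ bounds the two means.

The unit ball of $\|\cdot\|_H$ for $h$ consists of vectors $\E[h\,\Xi]$, where $\Xi=\int\psi^*Z(d\omega)$ is real and $\E\Xi^2=\frac1{2\pi}\int\psi^*S\psi\,d\omega\le1$. Such a vector is given by \eqref{bands} with $\nu=\varphi\,d\mu$ and $\varphi=-S\psi/(ns)$. Since $S^2\le sS$, we have $\|\varphi\|\le1/n$. Now \eqref{cm} and Proposition \ref{gauss}(i) give \eqref{conc}. \qed

\medskip\noindent{\bf Forcing an Escape.}
Assume (A4). Let $\mathcal G$ be the set of sequences $x^0$ that satisfy $\sum_k|x^0_k|\le K_2$ and have a decomposition with $\cA\le\delta$ and $\cE\le\delta$. This set is compact and symmetric. By Markov's inequality, $\PP(x\in\mathcal G)\ge1/2$ when $K_1$ and $K_2$ are large. For real vectors $\alpha_k$, (A4) gives
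$$\Big|\sum_k\alpha_k'x_k^\varphi\Big|^2\le\|\varphi\|^2\int\Big|\sum_k\alpha_ke^{ik\omega}\Big|^2d\mu\le Kn^2\|\varphi\|^2\Var\Big(\sum_k\alpha_k'x_k\Big).$$
Proposition \ref{gauss}(ii) therefore yields
\begin{equation}\label{shift}
\PP(x\in x^\varphi+\mathcal G)\ge\tfrac12e^{-Kn^2\|\varphi\|^2}.
\end{equation}
It suffices to find $\varphi$ of small norm such that every $x=x^\varphi+x^0$ with $x^0\in\mathcal G$ causes an escape.

We argue by contradiction. Without an escape, \eqref{U} gives $\max_t|U_t|\le K\delta$. Summation by parts removes the weights $w_k$, so
\begin{equation}\label{noesc}
\max_t\Big|\sum_{k=n}^{t-1}f(\theta_k)x_k\Big|\le K_0\delta .
\end{equation}
Also, provided $\cA\le c_0$, Property 1 and \eqref{U} give
\begin{equation}\label{split}
\theta=\Pi+r,\qquad[\Pi]\le K\cE,\qquad\TV(r)\le K(\delta+\cA+\cE^2).
\end{equation}
Below, $M$ is a large constant, chosen separately in each case and before $\delta_0$. Constants $K_M$ may depend on it, while $c$ and $K$ do not.

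\medskip\noindent\emph{Proof of (b) when $\delta a_n\le c_1v_n$.}
The constant $c_1\in(0,1]$ is chosen in this step. A nonzero bracket at $0$ implies $f_i(0)\ne0$ for some $i$. By \eqref{vn}, there is $t\le N$ with $\|D_{t-n}\|^2\ge cv_n$. With $\mathbf e_i$ the $i$th unit vector, take
\begin{equation}\label{direct}
\varphi=M\delta\,\frac{e^{-in\omega}\,\overline{D_{t-n}}}{\|D_{t-n}\|^2}\,\mathbf e_i,\qquad\text{so that}\qquad\sum_{k=n}^{t-1}x^\varphi_k=M\delta\,\mathbf e_i,\quad\|\varphi\|^2\le\frac{KM^2\delta^2}{v_n}.
\end{equation}
By \eqref{cm}, $x$ has a decomposition with $\cA\le K_M\delta$ and $\cE^2\le KM^2c_1\delta+2\delta^2$. Apply Lemma \ref{parts} to $g_k=f(\theta_k)-f(0)$, using $\|g\|_\infty\le L\delta$ and \eqref{split}. Together with \eqref{easy}, this gives
$$\Big|\sum_{k=n}^{t-1}f(\theta_k)x_k\Big|\ge M|f_i(0)|\delta-K\delta-KM^2c_1\delta-K_M\delta^2 .$$
Choose $M$ large, then $c_1$ small, then $\delta_0$ small. This contradicts \eqref{noesc}. In the present case $Q_n(\delta)=n^2\delta^2/v_n$, so \eqref{shift} proves (b).

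\medskip\noindent\emph{Proof of (b) when $\delta a_n>c_1v_n$.}
Constants may now depend on $c_1$. Relabel the columns so that $[f_1,f_2](0)\ne0$. Choose $I=[\omega,\omega+1/n]$ with $n\mu(I)\ge a_n(\omega+1/n)/2$. The two bounds on $n\mu(I)$ stated before \eqref{av} give
$$\omega+1/n\le K/a_n\le K\delta,\qquad n\omega+1\ge a_n/(8v_n)\ge c/\delta .$$
For small $\delta_0$ we thus have $n\omega\ge c/\delta$ and $I\subset[\omega,2\omega]\subset[0,1]$. Define
$$A=\Big(\frac{M\delta}{n\omega}\Big)^{1/2}\le K\sqrt M\,\delta,\qquad\eta_k=\frac A{\mu(I)}\int_Ie^{i(k-n)\omega'}\mu(d\omega').$$
Let $y_k=(\Re\eta_k)\mathbf e_1+(\Im\eta_k)\mathbf e_2$. Then $|y_k|\le A$ and $|\Delta y_k|\le2A\omega$. Moreover $\Delta y=x^\varphi$, where
$$\varphi(\omega')=\frac{A(e^{i\omega'}-1)e^{-in\omega'}}{\mu(I)}(\mathbf e_1-i\mathbf e_2)1_I(\omega'),\qquad\|\varphi\|^2\le\frac{8A^2\omega^2}{\mu(I)}\le\frac{KM\delta}{a_n}.$$
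By \eqref{cm}, $x=\Delta y+x^0$ has a decomposition with $\cA\le K_M\delta$ and $\cE^2\le K_M\delta$.

All sums over $k$ in this step run over $n\le k<\min\{N,2n\}$. For such $k$, symmetrizing in $\omega'$ and $\omega''$ gives
\begin{equation}\label{area}
\Im(\overline{\eta_k}\,\eta_{k+1})=\frac{A^2}{\mu(I)^2}\iint_{I\times I}\sin\frac{\omega'+\omega''}2\,\cos\big((k-n+\tfrac12)(\omega'-\omega'')\big)\,d\mu\,d\mu\ge\frac{A^2\omega}4 .
\end{equation}
Lemma \ref{parts}, applied to $x^0$ and $g_k=f(\theta_k)$ with the splitting \eqref{split}, gives
$$\Big|\sum_kf(\theta_k)x^0_k\Big|\le K\delta+K_M\delta^{3/2}.$$
For the other part of $x$, summation by parts gives
$$\sum_kf(\theta_k)\Delta y_k=O(A)-\sum_k[f(\theta_{k+1})-f(\theta_k)]\,y_{k+1}.$$
Since there is no escape,
\begin{align*}
f(\theta_{k+1})-f(\theta_k)&=Df(0)\Delta\theta_k+o(1)|\Delta\theta_k|,\\
\Delta\theta_k&=w_kf(0)\Delta y_k+O(\delta|\Delta y_k|+|x^0_k|+\delta/n),
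\end{align*}
where $o(1)\to0$ as $\delta\to0$, uniformly in the other variables. Put $\Gamma_{ij}=Df_j(0)f_i(0)$. Using $\sum_k|\Delta y_k||y_{k+1}|\le2M\delta$ and $\sum_k|x^0_k|\le K_2$, we obtain
\begin{equation}\label{second}
\sum_kf(\theta_k)\Delta y_k=-\sum_{i,j=1}^2\Gamma_{ij}\sum_kw_k\,\Delta y^{(i)}_k\,y^{(j)}_{k+1}+O(A)+o(1)M\delta .
\end{equation}

Split the inner sum into its symmetric and antisymmetric parts in $i,j$. The identity
$$\Delta y^{(i)}_ky^{(j)}_{k+1}+\Delta y^{(j)}_ky^{(i)}_{k+1}=\Delta(y^{(i)}y^{(j)})_k+\Delta y^{(i)}_k\Delta y^{(j)}_k$$
shows that the symmetric part is $O(A^2+nA^2\omega^2)$, which is at most $K_M\delta^2$. The antisymmetric part contributes to \eqref{second} the vector
$$\tfrac12[f_1,f_2](0)\sum_kw_k\Im(\overline{\eta_k}\,\eta_{k+1}),$$
whose length is at least $cM\delta$ by \eqref{area}. Altogether,
$$\Big|\sum_kf(\theta_k)x_k\Big|\ge\big(cM-K\sqrt M-K-o(1)K_M\big)\delta .$$
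For large $M$ and small $\delta_0$ this contradicts \eqref{noesc}. Since $n^2\delta/a_n\le Q_n(\delta)/c_1$, \eqref{shift} completes the proof of (b). \qed

\medskip\noindent{\bf Commuting Vector Fields.}
We turn to (c). For $\zeta\in\R^d$, let $\Phi(\zeta,\cdot)$ be the time one flow of the vector field $f(\cdot)\zeta$. For bounded $\zeta$ it is uniformly Lipschitz, and $\Phi(\zeta,\theta)=\theta+f(\theta)\zeta+O(|\zeta|^2)$. Because the brackets vanish, $\Phi(\zeta,\Phi(\tilde\zeta,\theta))=\Phi(\zeta+\tilde\zeta,\theta)$ when all arguments are small.

Put $\zeta_k=\sum_{i=n}^{k-1}w_ix_i$, so that $|\zeta_k|\le K\cA$, and let $z_k=\Phi(-\zeta_k,\theta_k)$. Suppose $\cA$ is small. Before the escape time, $z_k=\Phi(-\zeta_{k+1},\Phi(\Delta\zeta_k,\theta_k))$. Comparing with $z_{k+1}$ gives $|\Delta z_k|\le K(|x_k|^2+|\theta_k|/n)$. Hence, up to and including the escape time,
\begin{equation}\label{doss}
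|\theta_k-f(\theta_k)\zeta_k|\le K\Big(\cA^2+\|x\|_2^2+\frac1n\sum_{i=n}^{k-1}|\theta_i|\Big).
\end{equation}
By Gronwall's inequality, an escape forces $\cA\ge c\delta$ or $\|x\|_2^2\ge c\delta$. The first event is controlled by \eqref{conc}. For the second, $\E\|x\|_2^2\le K/n$, and by (A3) the covariance matrix of $x$ has norm at most $K/n^2$. Proposition \ref{gauss}(i) bounds its probability by $e^{-cn^2\delta}$. Since $v_n\ge c$, the upper bound in (c) follows.

For the lower bound, take $\varphi$ and $t$ as in \eqref{direct}, and let $x\in x^\varphi+\mathcal G$. Bessel's inequality and (A3) give $\|x^\varphi\|_2\le K\|\varphi\|$. So $\cA+\|x\|_2\le K_M\delta$. If there is no escape, \eqref{doss} gives $\max_k|f(0)\zeta_k|\le K\delta+K_M\delta^2$. After summation by parts, a bound of the same form holds for $|f(0)\sum_{k=n}^{t-1}x_k|$. But this quantity is at least $M|f_i(0)|\delta-K\delta$, a contradiction for large $M$ and small $\delta_0$. Now apply \eqref{shift}. \qed

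\begin{rem}
If $\nabla^2C(\theta^*)$ is positive definite, then (a) and (b) also hold for the probability of escaping at any time $k\ge n$, with $K$ in place of the prefactor $2$. Only (a) needs an argument.

Cut the time axis at $N_0=n$ and $N_{i+1}=\lfloor e^TN_i\rfloor$. Near $\theta^*$, the noiseless recursion decreases the distance to $\theta^*$ at each step, and by a fixed factor over each block. Suppose $\cA+\cE^2\le c\delta$ on every block. By Property 1 and Gronwall's inequality, the iterates stay within distance $\delta$ and end each block within distance $\delta/2$. Both $v_n/n^2$ and $a_n/n^2$ are nonincreasing, so $Q_{N_i}(\delta)\ge Q_n(\delta)$. Also $Q_{N_i}(\delta)\ge cN_i\delta^2$ by \eqref{av}. Since $n\delta^2\ge1$, we get $\sum_i2e^{-cQ_{N_i}(\delta)}\le Ke^{-cQ_n(\delta)/2}$.
\end{rem}

\section{Escape Times at Speed $n^2$}
In this section we identify the constant in the exponent for finitely dependent noise with $\overline R=0$. The radius $\delta$ is fixed and need not be small, and (A4) is not used.

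\begin{description}
\item[(A5)] $f$ is twice continuously differentiable, and
$$X_k=Y_{k+1}-Y_k,\qquad Y_k=\sum_{j=0}^qG_jW_{k-j},$$
where the $G_j$ are matrices and the $W_k$ are independent standard Gaussian vectors.
\end{description}

Every finitely dependent centered stationary Gaussian sequence with $\overline R=0$ has this form in law. Indeed, the matrix Fej\'er--Riesz theorem \cite{R68} writes the nonnegative trigonometric polynomial $S$ as $BB^*$, with $B$ a polynomial in $e^{-i\omega}$. Its coefficients can be made real by doubling the number of columns, and $S(0)=0$ makes $B$ divisible by $1-e^{-i\omega}$. Uniformly mixing Gaussian sequences are finitely dependent \cite[Section 17.3]{IL71}, so this is the degenerate case of the noise in \cite[Section 5]{YK}.

The rate is the value of a control problem in which bursts of large steps alternate with the gradient flow $F_t$ of $\dot\theta=-\nabla C(\theta)$. A \emph{plan} consists of finitely supported sequences $(u_k)_{k\ge-q}$ and $(t_k)_{k\ge0}$. Here $u_k$ has the dimension of $W_k$, $t_k\ge0$, and $\sum_kt_k\le T$. We allow $t_k>0$ only if $u_{k-q}=\dots=u_{k+1}=0$. Put $y_k=\sum_jG_ju_{k-j}$ and $\tau_k=\sum_{0\le i<k}t_i$. The path of the plan is
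$$\vartheta_0=\theta^*,\qquad\vartheta_{k+1}=\begin{cases}\vartheta_k-f(\vartheta_k)\Delta y_k,&t_k=0,\\ F_{t_k}(\vartheta_k),&t_k>0.\end{cases}$$
Its cost is $\frac12\sum_ke^{2\tau_k}|u_k|^2$. Let $V(\delta)$ be the infimum of the costs of plans with $\sup_k|\vartheta_k-\theta^*|>\delta$. The function $V$ is nondecreasing.

\begin{theorem}\label{exact}
Assume {\rm(A1)} and {\rm(A5)}. For every $\delta>0$,
$$-V(\delta)\le\liminf_n\frac{\log P_n(\delta)}{n^2}\le\limsup_n\frac{\log P_n(\delta)}{n^2}\le-V(\delta-).$$
In particular, the limit is $-V(\delta)$ for all but countably many $\delta$. If
$$\sigma^2=\max_{l\ge1}\big\|f(\theta^*)\Cov(X_1+\dots+X_l)f(\theta^*)'\big\|$$
is positive, then $V(\delta)=\delta^2/(2\sigma^2)+O(\delta^3)$ as $\delta\to0$. Here $\|\cdot\|$ is the operator norm.
\end{theorem}

\begin{proof}
A single perturbation suffices here. Suppose that
\begin{equation}\label{ctrl}
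\theta_{k+1}=\theta_k-f(\theta_k)\Delta y_k+\beta_k .
\end{equation}
Put $\hat y_k=y_k1_{\{L|y_k|\le1/2\}}$ and $z_k=\theta_k+f(\theta_k)\hat y_k$. Then
\begin{equation}\label{z}
\Delta z_k=\beta_k+\Psi_k(\theta_k)+O(|\beta_k||y_{k+1}|),
\end{equation}
where
$$\Psi_k(\theta)=-f(\theta)\Delta(y-\hat y)_k+\big[f(\theta-f(\theta)\Delta y_k)-f(\theta)\big]\hat y_{k+1}.$$
Since $|y_k-\hat y_k|\le2L|y_k|^2$, both the supremum and the Lipschitz constant of $\Psi_k$ are at most $\ell_k=K(|y_k|^2+|y_{k+1}|^2)$. For two solutions of \eqref{ctrl} with the same $y$, we have $|\theta_k-\tilde\theta_k|\le2|z_k-\tilde z_k|$.

To put \eqref{alg} in this form, let $u_k=W_k/k$ for $n-q\le k\le N$, let $u_k=0$ otherwise, and let $y_k=\sum_jG_ju_{k-j}$. Then $|X_k/k-\Delta y_k|\le Kn^{-1}\sum_{j=-1}^q|u_{k-j}|$. So \eqref{ctrl} holds for $n\le k<N$ with
\begin{equation}\label{beta}
\beta_k=-b(\theta_k)/k+\epsilon_k,\qquad\sum_k|\epsilon_k|\le Kn^{-1/2}\|u\|_2 .
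\end{equation}

\emph{Upper bound.} Fix $\delta'<\delta$ and $0<v<V(\delta')$. The vector $W=(W_k)_{n-q\le k\le N}$ has $O(n)$ coordinates, so Chernoff's bound gives
$$\PP\big(\tfrac12\|W\|_2^2>n^2v\big)\le e^{-n^2v+o(n^2)}.$$
It suffices to show that, for large $n$, there is no escape on the complementary event. On that event $\|u\|_2\le K$ and $\sum_k\ell_k\le K$, where constants may now depend on $v$.

Fix an integer $M$ and divide $[n,N]$ into $M$ nearly equal blocks. The $i$th block contains a window $[k_i-q,k_i+1]$ on which $\sum|u_k|^2\le KM/n$. Set $u$ to zero on these windows and redefine $y$ accordingly. The original iterates still satisfy \eqref{ctrl} with $\beta_k=-b(\theta_k)/k+\epsilon_k$, now with $\sum_k|\epsilon_k|=o(1)$ as $n\to\infty$.

Put $k_0=n$, let $t_{k_i}=\log(k_i/k_{i-1})\le K/M$ for $1\le i\le M$, and let the other $t_k$ be zero. After a shift of the index by $n$, this is a plan. Its cost is at most $v+o(1)$, because $e^{\tau_k}\le\max\{1,k/n\}$. Hence its path $\vartheta$ stays within distance $\delta'$ of $0$.

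The path $\vartheta$ solves \eqref{ctrl} with the same $y$ and with $\tilde\beta_k=-t_kb(\vartheta_k)+O(t_k^2)$. The error terms in \eqref{z} vanish for $\vartheta$, and add up to $o(1)$ for $\theta$. In particular, the sequence $z$ built from $\theta$ has $\TV(z)\le K$. For $k_{i-1}\le k<k_i$, the distance $|\theta_k-\theta_{k_i}|$ is at most $K|y_k|$ plus the variation of $z$ on $[k_{i-1},k_i]$. Therefore
$$\sum_{i=1}^M\ \sum_{k_{i-1}\le k<k_i}\frac{|\theta_k-\theta_{k_i}|}k\le\frac KM+o(1).$$
Write $d_k=|\theta_k-\vartheta_k|$. Match the drift of $\theta$ on $[k_{i-1},k_i)$ with $\tilde\beta_{k_i}$. An incomplete stretch contributes $O(1/M)$, so for every $m\le N$,
$$\Big|\sum_{k=n}^{m-1}(\beta_k-\tilde\beta_k)\Big|\le K\sum_{k=n}^{m-1}t_kd_k+\frac KM+o(1).$$
By \eqref{z}, $d_m\le K\sum_{k=n}^{m-1}(\ell_k+t_k)d_k+K/M+o(1)$. Gronwall's inequality gives $\max_md_m\le K/M+o(1)$, with $K$ independent of $M$. This is less than $\delta-\delta'$ if $M$ and then $n$ are large.

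\emph{Lower bound.} Take a plan of cost $v$ whose path leaves the closed ball of radius $\delta$. By continuity we may reduce the $t_k$ slightly so that $\sum_kt_k<T$; this does not increase the cost. Start the plan at time $n$. Replace each step with $t_k>0$ by a run of $\lfloor n(e^{\tau_{k+1}}-e^{\tau_k})\rfloor$ steps, inserting zeros in $u$. The constraint on plans ensures that $y$ vanishes on these runs and is unchanged elsewhere.

Call the stretched sequence $u^{(n)}$ and put $W^c_l=l\,u^{(n)}_l$. Each nonzero $u_k$ now sits at time $ne^{\tau_k}+O(1)$, so $\frac12\|W^c\|_2^2\le n^2(v+o(1))$. By Proposition \ref{gauss}(ii),
$$\PP\big(\|W-W^c\|_2^2\le Kn\big)\ge\tfrac12e^{-n^2(v+o(1))}.$$
On this event, the actual $y$ is within $O(n^{-1/2})$ of the stretched one in $\|\cdot\|_2$. On each run we have $\sum\ell_k=o(1)$, so by \eqref{z} and \eqref{beta} the iterates follow the Euler scheme for $F_{t_k}$ up to $o(1)$. Before the plan leaves the ball there are only finitely many other steps, and each converges to the corresponding step of the plan. Thus for large $n$ the iterates escape before time $N$.

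\emph{Small radius.} Consider a plan with $E=\sum_k|u_k|^2$ small, so that $\hat y=y$. Its cost is at least $E/2$. Build $z$ from its path, so that $z_0=f(0)y_0$. The steps with $t_k=0$ change $z$ by $O(E)$ in total. The other steps do not increase $|z|$, by convexity. Hence
$$|z_k|\le|f(0)y_0|+O(E),\qquad\vartheta_k=z_k-f(0)y_k+O(E).$$
If no flow step precedes $k$, then $\vartheta_k=f(0)(y_0-y_k)+O(E)$. The maximum of $|f(0)(y_0-y_k)|$ over $k$ and over $u$ with $\sum|u_i|^2=E$ is $\sigma\sqrt E$. It is attained by a plan without flow steps, whose cost is $E/2$.

If a flow step precedes $k$, then $y_0$ and $y_k$ involve disjoint sets of nonzero $u_i$. Therefore
$$|f(0)y_0|+|f(0)y_k|\le\big(2E\,\|f(0)\Cov(Y_0)f(0)'\|\big)^{1/2}\le\sigma\sqrt E,$$
where we used $\Cov(Y_l-Y_0)=2\Cov(Y_0)$ for $l>q$. In all cases $|\vartheta_k|\le\sigma\sqrt E+O(E)$, and the expansion of $V$ follows.
\end{proof}

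\begin{rem}
The simplest case is that of \cite{O22}, where $f$ is constant and the $Y_k$ are i.i.d. The $O(E)$ terms above are then zero for every $E$. If $f\Cov(Y_0)f'\ne0$, we get for every $\delta>0$
$$\lim_n\frac{\log P_n(\delta)}{n^2}=-\frac{\delta^2}{4\,\|f\Cov(Y_0)f'\|}.$$
This limit does not involve the objective function $C$, because the cheapest escape is completed before the drift has time to act.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AMZ} S. Agrawal, S. T. Maguluri, and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

\bibitem{BJK} D. Bajovi\'c, D. Jakoveti\'c, and S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. arXiv:2211.00969, 2022.

\bibitem{B81} J.-M. Bony. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 14, 1981.

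\bibitem{CYOB} S. Chandak, A. Yadav, A. Ozgur, and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648, 2026.

\bibitem{C24} C. A. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke, and A. Thakurta. Correlated noise provably beats independent noise for differentially private learning. \emph{ICLR}, 2024.

\bibitem{D77} H. Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e B}, 13, 1977.

\bibitem{DK89} P. Dupuis and H. J. Kushner. Stochastic approximation and large deviations: Upper bounds and w.p.1 convergence. \emph{SIAM J. Control Optim.}, 27, 1989.

\bibitem{F78} M. I. Freidlin. The averaging principle and theorems on large deviations. \emph{Russian Math. Surveys}, 33, 1978.

\bibitem{FS22} P. K. Friz and B. Seeger. Besov rough path analysis. \emph{J. Differential Equations}, 339, 2022.

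\bibitem{GIP} M. Gubinelli, P. Imkeller, and N. Perkowski. Paracontrolled distributions and singular PDEs. \emph{Forum Math. Pi}, 3, 2015.

\bibitem{HLNW} H. Hult, A. Lindhe, P. Nyquist, and G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529, 2025.

\bibitem{IL71} I. A. Ibragimov and Yu. V. Linnik. \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.

\bibitem{K23} A. Koloskova, R. McKenna, Z. Charles, J. K. Rush, and H. B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. \emph{NeurIPS}, 2023.

\bibitem{KY03} H. J. Kushner and G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem{L12} M. Lifshits. \emph{Lectures on Gaussian Processes}. Springer, 2012.

\bibitem{MS06} A. Millet and M. Sanz-Sol\'e. Large deviations for rough paths of the fractional Brownian motion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.

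\bibitem{O22} A. Orvieto, H. Kersting, F. Proske, F. Bach, and A. Lucchi. Anticorrelated noise injection for improved generalization. \emph{ICML}, 2022.

\bibitem{R68} M. Rosenblum. Vectorial Toeplitz operators and the Fej\'er--Riesz theorem. \emph{J. Math. Anal. Appl.}, 23, 1968.

\bibitem{S78} H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.}, 6, 1978.

\bibitem{SL91} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.

\bibitem{YK} G. Yin and V. Krishnamurthy. Finite sample and large deviations analysis of stochastic gradient algorithm with correlated noise. arXiv:2410.08449, 2024.

\end{thebibliography}

\end{document}
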